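# Bracketings Are Call-Optimal for Matrix-Free Jacobian Chaining at Arbitrary Tangent and Adjoint Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free Jacobian chaining accumulates the Jacobian of a sequence of subprograms from their tangents and adjoints. Dynamic programming finds the cheapest bracketing, but bracketings are only a small part of all possible algorithms. We prove that, for dense elemental Jacobians, no adaptive or randomized algorithm spends less on tangent and adjoint calls than the best bracketing, even if all other computation is free. The bound is exact. It holds for arbitrary costs of the individual tangents and adjoints, including adjoints that are unavailable for lack of tape memory. When arithmetic is charged as well, the largest possible speedup over Naumann's optimum for a program with $n$ inputs is $n^{1/2+o(1)}$.

## 1 Introduction

Naumann [10, 11] computes an optimal bracketing of a Jacobian chain whose factors are accessible only through tangents and adjoints, subject to a bound on tape memory. His recurrence extends dynamic programming for explicit matrix chains [5, 6]. A general algorithm has more freedom than a bracketing. It may use both modes on one factor, return to a factor many times, and compute new seeds from all earlier results. This paper determines how much that freedom is worth.

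The closest further work is generalized face elimination [12], which allows separate costs for every tangent and adjoint, and scheduled chaining [9]. The optimality statements and lower bounds there concern prescribed search spaces. Bounds against arbitrary algorithms are studied in the matrix-vector query model, for example in [13, 8], and in [4, 7] for the case of a missing transpose. Those results concern a single unknown matrix. In a chain, calls to one factor can be traded for calls to another, so separate bounds for the factors do not determine the optimum. We know of no earlier solution of this trade-off against arbitrary algorithms. Two standard tools enter our proof: Gaussian conditioning under adaptive queries (compare [3, 13]) and threshold rounding as for minimum cuts [2].

Section 2 states the problem and the main theorem. Sections 3 and 4 contain the combinatorial and the algebraic part of its proof. Section 5 includes the cost of arithmetic. Section 6 evaluates the bounds for the OpenFOAM instance of [11], and Section 7 lists open questions.

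Let $F=F_q\circ\dots\circ F_1:\mathbb R^n\to\mathbb R^m$ have the Jacobian

$$F'=A_q\cdots A_1,\qquad A_l=F_l'\in\mathbb R^{d_l\times d_{l-1}},\qquad d_0=n,\quad d_q=m .$$

A *tangent call* to factor $l$ returns $A_lx$ for a column vector $x$ and costs $\tau_l$. An *adjoint call* returns $yA_l$ for a row vector $y$ and costs $\alpha_l$. The vectors $x,y$ are the *seeds*. Costs lie in $[0,\infty]$, with $0\cdot\infty=0$.

A *bracketing* builds Jacobians of subchains by preaccumulating a factor, by propagating a known subchain Jacobian through adjacent tangents or adjoints, or by multiplying two adjacent subchain Jacobians. Let a fused multiply-add (`fma`) in such a product cost $\gamma$. The optimal cost $c_{j,i}$ for $A_j\cdots A_i$ satisfies $c_{i,i}=\min\{\tau_id_{i-1},\alpha_id_i\}$ and

$$c_{j,i}=\min_{i\le k<j}\min\Big\{c_{j,k+1}+c_{k,i}+\gamma d_jd_kd_{i-1},\ \ c_{j,k+1}+d_j\sum_{\nu=i}^k\alpha_\nu,\ \ c_{k,i}+d_{i-1}\sum_{\nu=k+1}^j\tau_\nu\Big\}.\tag{1.1}$$

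We write $C_\gamma=c_{q,1}$. It is computed in $O(q^3)$ operations.

In [11], the graph of $F_l$ has $|E_l|$ edges and tape memory is bounded by $\overline M$. This corresponds to $\gamma=1$ and

$$\tau_l=|E_l|,\qquad \alpha_l=\begin{cases}|E_l|&\text{if }|E_l|\le\overline M,\\ \infty&\text{otherwise.}\end{cases}\tag{1.2}$$

The limited-memory recurrence of [11] has the same value $C_1$, because it can split an adjoint step into steps through single factors. The numerical examples in [11] use a stricter accounting, in which the tapes of consecutive adjoint steps add up. Our lower bounds remain valid under that accounting.

## 2 Adaptive Matrix-Free Dense Jacobian Chain Product

An *algorithm* knows $d=(d_0,\dots,d_q)$ and learns about the matrices only through calls. Its *transcript* is the list of calls and answers so far. At each step it chooses a factor, a mode and a seed, or it halts with an output. These choices may be arbitrary Borel functions of the transcript and of private randomness. The *call vector* $b=(t,a)$ of a run lists the numbers $t_l$ and $a_l$ of tangent and adjoint calls to each factor. A vector *dominates* another if it is at least as large in every component.

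The ADAPTIVE MATRIX-FREE DENSE JACOBIAN CHAIN PRODUCT problem asks for an algorithm that outputs $F'$ at minimum *call cost* $\sum_l(\tau_lt_l+\alpha_la_l)$.

**Example.** Let $d=(1,N,1)$, with only adjoints available for $A_1$ and only tangents for $A_2$. Every bracketing has $a_1=N$ or $t_2=N$. An algorithm can instead read the first $k$ entries of the column $A_1$ and the last $N-k$ entries of the row $A_2$. It then uses each partial vector as a seed for the other factor and adds the two results. This gives $(a_1,t_2)=(k+1,N-k+1)$. For $2\le k\le N-2$, no bracketing stays within these numbers of calls. They do, however, dominate a convex combination of $(N,1)$ and $(1,N)$.

To state the general result, put

$$\delta_{h,l}=\min\{d_h,\dots,d_{l-1}\},\qquad 0\le h<l\le q+1 .$$

An *elimination sequence* deletes $1,\dots,q$ from the list $0,1,\dots,q+1$ in some order. An index $l$ with current neighbors $h<l<k$ is deleted either by $\delta_{h,l}$ tangent calls or by $\delta_{l,k}$ adjoint calls to factor $l$. We call this number the *width* of $l$. Let $\mathcal B(d)$ be the set of resulting call vectors.

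**Lemma 2.1.** *Every vector in $\mathcal B(d)$ is the call vector of a bracketing.*

*Proof.* For all neighbors $h<l$ we maintain a position $s\in[h,l-1]$ with $d_s=\delta_{h,l}$, together with the explicit matrices $A_{l-1}\cdots A_{s+1}$ and $A_s\cdots A_{h+1}$. Empty products are identities.

To delete $l$ in tangent mode, seed factor $l$ with the first matrix. This takes $d_s$ calls. At most four explicit subchain Jacobians now cover the factors $h+1,\dots,k-1$. Their boundaries include $s$ and the position $s'$ kept for the pair $(l,k)$. Keep whichever of $s,s'$ has the smaller dimension, and multiply the matrices on each side of it. Adjoint mode is symmetric. At the end, multiply the two remaining matrices. ∎

**Theorem 2.2.** *Fix $d$ and an algorithm. For Lebesgue-almost every $(A_1,\dots,A_q)$, the following holds with probability one: if the algorithm halts with output $F'$, then its call vector dominates a convex combination of vectors in $\mathcal B(d)$.*

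*Consequently, for all costs $\tau_l,\alpha_l\in[0,\infty]$, such a run has call cost at least $C_0$. Equation (1.1) with $\gamma=0$ solves* ADAPTIVE MATRIX-FREE DENSE JACOBIAN CHAIN PRODUCT.

The second part follows from the first and Lemma 2.1. The first part is proved in Section 4. The next example shows that its proof must control which seeds an algorithm can find.

**Example.** Let $d=(1,N,2N,1)$, $(\alpha_1,\alpha_2,\tau_3)=(2,1,2)$, and let all other costs be infinite. Then $C_0=4N+2$. For $A_2$ of full rank, consider the following calls:

- tangents of $A_3$ on a basis of the range of $A_2$;
- adjoints of $A_2$ on a basis of its left kernel and on the row $A_3$;
- one adjoint of $A_1$ on the row $A_3A_2$.

Their answers determine $F'$, and they cost only $3N+3$. Theorem 2.2 implies that these seeds cannot be found at that cost when $N\ge2$.

## 3 Fractional Jacobian Chain Product Bracketing

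We work with linear inequalities in place of convex combinations. A *plan* for $d$ assigns to each $l\in\{0,\dots,q+1\}$ a number $\varphi_l\in[0,1]$ and two nonincreasing sequences $p_l(w),\bar p_l(w)\in[0,1]$, $w=1,2,\dots$. We require $\varphi_0=1$, $\varphi_{q+1}=0$, zero sequences for $l\in\{0,q+1\}$, and

$$\varphi_h-\bar p_h(\delta_{h,l})\ \le\ \varphi_l+p_l(\delta_{h,l})\qquad\text{for all }h<l,\ (h,l)\ne(0,q+1).\tag{3.1}$$

The *load* of the plan has tangent components $\sum_wp_l(w)$ and adjoint components $\sum_w\bar p_l(w)$. We take all sequences to vanish beyond $\max_kd_k$. Plans then form a compact convex set, on which the load is linear.

Transposing the chain reverses the indices, exchanges the two modes and the two sequences, and replaces $\varphi$ by $1-\varphi$. We use this symmetry repeatedly.

**Lemma 3.1.** *The load of a plan dominates a convex combination of vectors in $\mathcal B(d)$.*

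*Proof.* Draw $\theta$ uniformly from $(0,1)$. If $\varphi_l<\theta$, give $l$ tangent type and an allowance of $\#\{w:\theta\le\varphi_l+p_l(w)\}$ tangent calls. Otherwise give it adjoint type and $\#\{w:\theta>\varphi_l-\bar p_l(w)\}$ adjoint calls. The expected vector of allowances is at most the load. It suffices to find an elimination sequence within the allowances.

Index $0$ has adjoint type and $q+1$ has tangent type. Both have allowance zero. While other indices remain, there are neighbors $h<l$ of adjoint and tangent type, respectively, with $(h,l)\ne(0,q+1)$. By (3.1), either $\theta\le\varphi_l+p_l(\delta_{h,l})$ or $\theta>\varphi_h-\bar p_h(\delta_{h,l})$. Since the sequences are nonincreasing, one of $h,l$ has allowance at least $\delta_{h,l}\ge1$. Delete it in the mode of its type and continue. ∎

Our induction lowers the largest dimension $D=\max_kd_k$. Suppose that not all dimensions are equal, and choose a maximal interval

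$$d_i=\dots=d_{j-1}=D .$$

After transposing if necessary, $j\le q$. Let $d'$ be obtained by lowering these dimensions to $D-1$, with corresponding minima $\delta'$. By maximality of the interval,

$$\delta'_{h,l}=D-1\ \text{ if }i\le h<l\le j,\qquad \delta'_{h,l}=\delta_{h,l}\ \text{ otherwise.}\tag{3.2}$$

The *pivots* are the indices $i,\dots,j$ if $i\ge1$. If $i=0$, the only pivot is $0$.

Fix a nonnegative integer vector $b=(t,a)$ and set $t_0=a_0=0$. For a pivot $g$, the *saving* $s^g$ is the vector with entry $1$

- in the tangent component of $l$, if $g<l\le j$ and $t_h<t_l$ for some $h\in[g,l)$;
- in the adjoint component of $l$, if $i\le l<g$ and $a_h<a_l$ for some $h\in(l,g]$.

All its other entries are zero.

**Lemma 3.2.** *Suppose that for every pivot $g$ there is a plan for $d'$ with load at most $b-s^g$. Then there is a plan for $d$ with load at most $b$.*

*Proof.* We extend a plan for each pivot to $d$ and then average. Fix $g$ and write $b-s^g=(t',a')$. For $i\le h<l\le j$,

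$$t_h\ge t_l\quad\Longrightarrow\quad t'_h\ge t'_l.\tag{3.3}$$

This is clear if $t_h>t_l$. If $t_h=t_l$, an index that witnesses a saving for $h$ also witnesses one for $l$. The transposed statement holds for adjoints.

**Augmentation.** Consider plans for $d'$ with load at most $(t',a')$, together with numbers $0=\psi_{i-1}\le\psi_i\le\dots\le\psi_j=1$ such that, for $i\le l\le j$,

$$e_l:=(\psi_{l-1}-\varphi_l)^+\le p_l(D-1),\qquad \bar e_l:=(\varphi_l-\psi_l)^+\le\bar p_l(D-1).\tag{3.4}$$

Such numbers exist for every plan: by (3.1) and (3.2), we may take

$$\psi_k=\max_{i\le h\le k}\big(\varphi_h-\bar p_h(D-1)\big)^+,\qquad i\le k<j .$$

By compactness, choose the plan and $\psi$ to minimize $\sum_l(e_l+\bar e_l)$.

Let $\lambda(l)$ be the largest $h\in[i,l)$ with $t_h<t_l$, or $i-1$ if there is none. Let $\rho(l)$ be the smallest $h\in(l,j]$ with $a_h<a_l$, or $j+1$ if there is none. We claim that

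$$e_l\le\psi_{\lambda(l)},\qquad \bar e_l\le1-\psi_{\rho(l)-1}.\tag{3.5}$$

**Case $i=0$.** Condition (3.4) for $l=0$ forces $\psi_k=1$ for all $k\ge0$. Hence $\bar e_l=0$. If $t_l>0$, then $\psi_{\lambda(l)}=1$. If $t_l=0$, then $e_l\le p_l(D-1)=0$. So (3.5) holds.

**Case $i\ge1$.** By symmetry it suffices to prove the first inequality. Suppose that it fails for $l$. Then

$$z:=\max\{\varphi_l,\psi_{\lambda(l)}\}<\psi_{l-1},$$

and in particular $\lambda(l)<l-1$. For every $h$ with $\lambda(l)<h<l$, replace $\psi_h$ and $\varphi_h$ by their minima with $z$. If this lowers $\varphi_h$, also replace the sequence $p_h$ by $p_l$.

These indices satisfy $t_h\ge t_l$, so (3.3) preserves the bound on the load. The sequence $\psi$ stays nondecreasing. No left side of (3.1) increases, and a right side changes only for a pair $(k,h)$ in which $\varphi_h$ was lowered. For such a pair, $\delta'_{k,h}=\delta'_{k,l}$, because $d'_{h-1}\le D-1=d'_h=\dots=d'_{l-1}$. Its new right side is therefore

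$$z+p_l(\delta'_{k,l})\ \ge\ \varphi_l+p_l(\delta'_{k,l}),$$

and its inequality follows from the old one for $(k,l)$.

Taking the minimum of two numbers with the same $z$ does not increase the positive part of their difference. Since also $\psi_{\lambda(l)}\le z$, no $e_h$ or $\bar e_h$ increases. Whenever $p_h$ was replaced, the new $e_h$ is zero. Thus (3.4) still holds. But $e_l$ decreases strictly, which contradicts minimality. This proves (3.5).

**Extension.** Set $p_l(D)=e_l$ and $\bar p_l(D)=\bar e_l$ for $i\le l\le j$. These entries occur in no inequality for $d'$, and the sequences remain nonincreasing by (3.4). For $i\le h<l\le j$,

$$\varphi_h-\bar e_h\le\psi_h\le\psi_{l-1}\le\varphi_l+e_l .$$

By (3.2), we have obtained a plan $\Pi_g$ for $d$.

The numbers $\mu(g,k)=\psi_k-\psi_{k-1}$ form a probability distribution on the pivots $k$. For $i\le l\le j$, the tangent component of $l$ in $s^k$ is $1$ exactly when $k\le\lambda(l)$, and the adjoint component is $1$ exactly when $k\ge\rho(l)$. Hence (3.5) gives

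$$\operatorname{load}(\Pi_g)\ \le\ b-s^g+\sum_k\mu(g,k)\,s^k.\tag{3.6}$$

**Averaging.** The stochastic matrix $\mu$ has a stationary distribution $\pi$. When (3.6) is averaged with weights $\pi_g$, the savings cancel. Thus $\sum_g\pi_g\Pi_g$ has load at most $b$. ∎

## 4 Reduced Jacobian Chain Product

Call a nonnegative integer vector $b$ *feasible* for $d$ if some deterministic algorithm never exceeds $b$ and outputs $F'$ on a set of positive measure. By Fubini's theorem, it is enough to exhibit a randomized algorithm that stays within $b$ and succeeds with positive probability on Gaussian factors. Here a *Gaussian* matrix has independent standard normal entries.

For a given factor, let $X$ and $Y$ be the spans of its tangent and adjoint seeds so far. Write $X^\perp$ for the rows annihilating $X$, and $Y^\perp$ for the columns annihilated by $Y$. We use two facts, both obtained by induction on the number of calls.

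**(G)** Given the transcript, independent Gaussian factors remain independent. Each has a positive density on its affine space of consistent matrices, a translate of $\{\Delta:\Delta X=0,\ Y\Delta=0\}$. The answer to a tangent seed outside $X$ thus has a positive density on the space of consistent answers, a translate of $Y^\perp$. The answer to a seed in $X$ is determined. The same holds for adjoints, transposed.

**(E)** Suppose that two answering procedures draw every answer, given the preceding transcript, from positive densities on the same affine space, which may be a single point. Then their transcript distributions are *equivalent*, that is, they have the same null sets.

A final transcript is *conclusive* if the output equals the product of every consistent tuple of matrices. A nonzero polynomial vanishes only on a null set. By (G), an algorithm therefore succeeds with positive probability on Gaussian factors exactly when its transcript is conclusive with positive probability.

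The next two lemmas show that fewer than $D$ calls can neither detect a bottleneck of dimension $D-1$ nor locate a new vector in its range.

**Lemma 4.1.** *Suppose that at most $D-1$ calls go to factor $g$. Replacing the Gaussian $A_g$ by $GG'$, with independent Gaussian $G\in\mathbb R^{d_g\times(D-1)}$ and $G'\in\mathbb R^{(D-1)\times d_{g-1}}$, gives an equivalent transcript distribution.*

*Proof.* Serve each call by one call to $G'$ and one to $G$, and condition on these calls as well. Before any call to factor $g$, we have $\dim X+\dim Y\le D-2$. For a tangent seed $x\notin X$, the vector $G'x$ has a density on a translate of $(YG)^\perp$. This space has dimension at least

$$D-1-\dim Y>\dim X\ge\dim G'X .$$

Hence $G'x\notin G'X$ almost surely. By (G), the answer $GG'x$ has a positive density on the consistent translate of $Y^\perp$. Adjoint calls are symmetric, and (E) applies. ∎

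**Lemma 4.2.** *Let $A\in\mathbb R^{D\times N}$ be Gaussian, and let $H\subseteq\mathbb R^N$ be a fixed subspace of dimension $D-1$. An algorithm makes at most $D-1$ calls to $A$ and then outputs $z\in\mathbb R^D$. Almost surely, $z\in AH$ implies $z\in AX$.*

*Proof.* Almost surely $AH$ is a hyperplane. We first show that almost surely no nonzero element of $Y$ annihilates it. For a new adjoint seed $y\notin Y$, the restriction of $yA$ to $H$ has a density on an affine space of dimension at least $D-1-\dim X>\dim Y$. It is therefore almost surely outside the span of the earlier restrictions. The assertion follows by induction.

Now fix a transcript with $z\notin AX$, and suppose that $z\in AH$ has positive conditional probability. For any basis $u_1,\dots,u_{D-1}$ of $H$, the polynomial

$$f(B)=\det(z,Bu_1,\dots,Bu_{D-1})$$

then vanishes on all consistent matrices $B$.

Choose a consistent $A$ that has the two properties above and satisfies $z=Au_1$ with $u_1\in H$. Since $u_1\notin X$, there is $\eta\in X^\perp$ with $\eta u_1=1$. Complete the basis of $H$ inside $\ker\eta$. The normal of $AH$ is not in $Y$, so there is $\xi\in Y^\perp$ outside $AH$. The matrix $A+\xi\eta$ is consistent, but

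$$f(A+\xi\eta)=\det(Au_1,\xi,Au_2,\dots,Au_{D-1})\ne0 .$$

This is a contradiction. ∎

We return to the notation $D,i,j,d',s^g$ of Section 3.

**Lemma 4.3.** *Let $b$ be feasible for $d$, with $t_l+a_l<D$ for all $l$. Then $b-s^g$ is feasible for $d'$, for every pivot $g$.*

*Proof.* Take an algorithm witnessing feasibility. We hide a chain with dimensions $d'$ inside its input.

If $g\ge1$, replace $A_g$ by $GG'$ and keep the other factors Gaussian. By Lemma 4.1, the transcript is still conclusive with positive probability, and then the output is correct. If $g=0$, keep all factors and draw an independent Gaussian $G\in\mathbb R^{D\times(D-1)}$.

**Hidden hyperplanes.** For $g\le k<j$, let $H_k$ be the range of $A_k\cdots A_{g+1}G$. It is almost surely a hyperplane of $\mathbb R^D$. For $g\le h<l\le j$, almost surely

$$\dim\operatorname{span}\{\text{tangent seeds of factor }l\text{ that lie in }H_{l-1}\}\le t_h.\tag{4.1}$$

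To see this, let $x$ be a tangent seed of factor $l$ and put $z=(A_{l-1}\cdots A_{h+1})^{-1}x$. Then $x\in H_{l-1}$ exactly when $z\in H_h$. If $h>g$, condition on all matrices except $A_h$ and apply Lemma 4.2 with $H=H_{h-1}$. If $h=g$, condition on all matrices except $G$ and apply it with $H=\mathbb R^{D-1}$. In both cases, $z\in H_h$ forces $z$ into the span of the at most $t_h$ tangent answers of factor $h$. This proves (4.1). The transposed statement holds for adjoint seeds of the factors $i\le l<g$.

**Coordinates.** For $g\le k<j$, let $J_k=\binom{I}{\eta_k}\in\mathbb R^{D\times(D-1)}$ have range $H_k$. For $i\le k<g$, let $P_k=(I\ \ \xi_k)\in\mathbb R^{(D-1)\times D}$ have the same row space as $G'A_{g-1}\cdots A_{k+1}$. These matrices exist almost surely. Put $J_j=I$ and $P_{i-1}=I$. Define a chain $B_1,\dots,B_q$ with dimensions $d'$ by

$$A_lJ_{l-1}=J_lB_l\ \ (g<l\le j),\qquad P_lA_l=B_lP_{l-1}\ \ (i\le l<g),\qquad GG'=J_gB_gP_{g-1},$$

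and $B_l=A_l$ for all other $l$. The third equation is omitted if $g=0$. The product $B_q\cdots B_1$ equals $F'$ if $g\ge1$, and $F'J_0$ if $g=0$.

Let $v_l$ be the last column of $A_l$ for $g<l\le j$, and its last row for $i\le l<g$. Let $T$ be the leading square block of order $D-1$ of $G$ if $g<j$, and of $G'$ if $g=j$. The passage from the original matrices to $(B,\eta,\xi,v,T)$ is birational. Indeed, $G$ and $G'$ correspond birationally to $T$ and those of $B_g,\eta_g,\xi_{g-1}$ that are defined. Given $\eta_{l-1}$, the factor $A_l$ with $g<l\le j$ corresponds birationally to $(B_l,\eta_l,v_l)$, with $\eta_j$ omitted. The factors $i\le l<g$ are symmetric.

A birational map preserves null sets, and $T$ does not affect the answers. We may therefore take $B,\eta,\xi,v$ to be independent Gaussians. This preserves both (4.1) and the positive success probability.

**Simulation.** An algorithm for the chain $B$ draws $\eta,\xi$ and runs the given algorithm. It serves a call to factor $g$, or to a factor outside $[i,j]$, by one call in the same mode. For $g<l\le j$, it uses the first of the following rules that applies.

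1. A seed in the span of the earlier seeds of the same factor and mode is answered without a call.
2. The first tangent seed $x_0\notin H_{l-1}$ is answered without a call, by sampling from a positive density on the consistent answers.
3. Any other tangent seed has the form $J_{l-1}u+\kappa x_0$, with $\kappa=0$ if $x_0$ has not occurred. One call for $B_lu$ determines the answer.
4. For an adjoint seed $y$, one call for $(yJ_l)B_l$ determines $yA_l$ on $H_{l-1}$. If $x_0$ has occurred, the known value $y(A_lx_0)$ completes the answer. Otherwise its last entry $yv_l$ is sampled from a normal distribution.

The factors $i\le l<g$ are treated by the transposed rules.

Condition on $B,\eta,\xi$. Until $x_0$ occurs, the true transcript constrains $v_l$ only through $Yv_l$. Thus the true answers in rules 2 and 4 have positive densities on the same affine spaces as the sampled ones. All other answers are determined. By (E), the true and simulated distributions of $(B,\eta,\xi,\text{transcript})$ are equivalent. The simulation therefore satisfies (4.1) almost surely. It also obtains $B_q\cdots B_1$ with positive probability, after multiplying the output by $J_0$ if $g=0$.

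Every simulated call uses at most one call to the same factor in the same mode. Suppose that $g\le h<l\le j$ and $t_h<t_l$. If $x_0$ occurs for factor $l$, one tangent call is saved. Otherwise all its tangent seeds lie in $H_{l-1}$, and rule 1 and (4.1) leave at most $t_h\le t_l-1$ calls. The adjoint savings follow by symmetry. Aborting on the null event that $b-s^g$ would be exceeded completes the proof. ∎

**Lemma 4.4.** *Let $q\ge2$ and let $b$ be feasible for $d$. Delete the two components of any factor $l$ from $b$, and merge $d_{l-1},d_l$ into their minimum. The resulting vector is feasible for the resulting chain.*

*Proof.* By symmetry assume $d_{l-1}\le d_l$. By Fubini's theorem, fix an injective $A_l$ for which the algorithm succeeds on a set of positive measure of the other factors. Calls to $A_l$ are no longer needed. If $l=q$, multiply the output by a left inverse of $A_l$.

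Otherwise complete $A_l$ to an invertible matrix $(A_l\ \ K)$. The map $A_{l+1}\mapsto(A_{l+1}A_l,\,A_{l+1}K)$ is a linear bijection. Fix $A_{l+1}K$, again by Fubini's theorem. Each call to $A_{l+1}$ now takes one call in the same mode to the new factor $A_{l+1}A_l$. ∎

*Proof of Theorem 2.2.* We show by induction on $\sum_kd_k$ that every feasible $b$ dominates the load of a plan. Let $D=\max_kd_k$.

**Case $t_l+a_l\ge D$ for some $l$.** Lemma 4.4 and the induction hypothesis give a plan for the chain without factor $l$. If $q=1$, take the plan consisting of the two end indices. The minima $\delta$ between the remaining indices are unchanged by the merge. With $\kappa=t_l/(t_l+a_l)$, insert

$$\varphi_l=1-\kappa,\qquad p_l(w)=\kappa,\qquad \bar p_l(w)=1-\kappa\qquad(w\le D).$$

Then $\varphi_l+p_l(w)=1$ and $\varphi_l-\bar p_l(w)=0$, so all inequalities involving $l$ hold. The added load $(\kappa D,(1-\kappa)D)$ is at most $(t_l,a_l)$.

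**Case $t_l+a_l<D$ for all $l$, and all dimensions are equal.** For factor $1$, both $X^\perp$ and $Y^\perp$ are nonzero at the end of every run. So $A_1$ admits a consistent perturbation of rank one. It changes the product, because the other factors are almost surely invertible. The transcript is almost surely not conclusive, and $b$ is not feasible.

**Case $t_l+a_l<D$ for all $l$, and not all dimensions are equal.** By Lemma 4.3 and the induction hypothesis, every $b-s^g$ dominates the load of a plan for $d'$. Lemma 3.2 gives the required plan for $d$.

By Lemma 3.1, every feasible vector dominates a convex combination of vectors in $\mathcal B(d)$. Suppose that the theorem failed for some algorithm. There are countably many call vectors, so one vector $b$ without this property would occur in a correct run with positive probability. Aborting the algorithm before it exceeds $b$ would show that $b$ is feasible, a contradiction. ∎

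## 5 Limited-Memory Arithmetic Jacobian Chain Product

We now charge for arithmetic, as [11] does. Calls have the costs (1.2). We assume $|E_l|\ge\max\{d_{l-1},d_l\}$, which holds if every input and every output of $F_l$ is incident with an edge.

An *arithmetic algorithm* starts from finitely many constants and obtains further numbers only from calls or from scalar operations. Each `fma` or division costs one unit, and branching is free. Let $\mathrm{OPT}$ be the least worst-case cost of such an algorithm that outputs all entries of $F'$. Put $r=\min_kd_k$ and $D=\max_kd_k$.

**Theorem 5.1.** *For every chain and every $\overline M$,*

$$C_0\le\mathrm{OPT}\le C_1\le C_0+(q-1)D^3$$

*and*

$$\frac{C_1}{\mathrm{OPT}}\ \le\ \min\Big\{1+2r,\ \frac nr\Big\}\ \le\ 1+\sqrt{2n}.$$

*There are chains with $q=2$ and $m=n$ for which $C_1/\mathrm{OPT}\ge n^{1/2-o(1)}$.*

*Proof.* The first line follows from Theorem 2.2, since a bracketing contains at most $q-1$ matrix products.

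By Theorem 2.2 and Lemma 2.1, some elimination sequence has call cost $C_0$. Its widths $w_l$ are at least $r$, so $C_0=\sum_lw_l|E_l|\ge r\sum_l|E_l|$. Homogeneous tangent mode costs $n\sum_l|E_l|$. This proves the bound $n/r$.

For the bound $1+2r$, choose $\beta$ with $d_\beta=r$. We accumulate $A_\beta\cdots A_1$ by decreasing $l$ from $\beta$ to $0$ while maintaining the $r\times d_l$ matrix $A_\beta\cdots A_{l+1}$.

- Suppose that the sequence deletes $l$ in adjoint mode. Then this adjoint is available. Apply it $r\le w_l$ times and continue with $l-1$.
- Suppose that it deletes $l$ in tangent mode, with left neighbor $h$. Choose $s\in[h,l-1]$ with $d_s=w_l$. The factors $s+1,\dots,l-1$ were deleted earlier, with neighbors in $[h,l]$, so their widths are at least $d_s$. Compute $A_l\cdots A_{s+1}$ with $d_s$ tangent calls per factor. Multiply by it at cost $rd_ld_s\le rw_l|E_l|$, and continue with $s$.

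Next compute $A_q\cdots A_{\beta+1}$ with $r$ tangent calls per factor, and multiply the two results. This bracketing shows that

$$C_1\le(1+r)C_0+rmn .$$

For almost every input, the $mn$ entries of $F'$ differ from each other and from the constants of the algorithm. Each unit of cost produces at most one number. Hence $\mathrm{OPT}\ge mn$, and $C_1\le(1+2r)\,\mathrm{OPT}$. Comparing $r$ with $\sqrt{n/2}$ gives the bound $1+\sqrt{2n}$.

For the last statement, let $n=r^2$, $d=(n,r,n)$ and $|E_1|=|E_2|=nr\le\overline M$. The last step of a bracketing is a classical matrix product, or $n$ tangent calls to factor $2$, or $n$ adjoint calls to factor $1$. Each of these costs $n^2r=n^{5/2}$.

On the other hand, $r$ adjoint calls and $r$ tangent calls yield both factors at cost $2n^2$. We now use a recent theorem on rectangular matrix multiplication, see Uznański [14] and Amanov, van den Berg and Zuiddam [1, Theorem 1.2]: a real $n\times n^{1/2}$ matrix and a real $n^{1/2}\times n$ matrix can be multiplied in $n^{2+o(1)}$ arithmetic operations. It gives $\mathrm{OPT}\le n^{2+o(1)}$. ∎

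For fixed dimensions, the first line shows that $C_1/\mathrm{OPT}\to1$ as the subprograms become expensive. The separation in the last statement is asymptotic, and we claim no practical speedup from it.

## 6 Case Study

The tunnel flow instance of [11] has

$$d=(1531,1531,967,1011,751,1151,1531),$$

$$(|E_1|,\dots,|E_6|)=(78172,24346,21090,75280,75980,10020).$$

Theorem 2.2 gives the following minimum call costs.

| $\overline M$ | Optimal widths | $C_0$ |
|---|---|---|
| at least 78,172 | 751, 751, 751, 751, 751, 751 | 213,950,888 |
| 50,000 | 1531, 751, 751, 1011, 751, 751 | 294,497,848 |
| 0 | 1531, 1531, 967, 967, 751, 751 | 314,730,848 |

In the first and last rows, every factor has its smallest possible width. The middle row contains a trade-off, because factor $4$ has no adjoint. Deleting it before factor $3$ allows $(w_3,w_4)=(751,1011)$. The opposite order allows $(967,967)$, which costs more. By Theorem 2.2, no algorithm attains the separate minima $751$ and $967$ together.

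The total costs reported in [11] are 279,185,368 `fma` with ample memory and 436,163,528 `fma` without tape. No algorithm that treats the six factors as dense black boxes can reduce the first figure by 24% or the second by 28%, even with free arithmetic. Larger gains must use the internal structure of the subprograms or a different partition.

## 7 Conclusion and Outlook

For dense chains, adaptivity, randomization and cancellation cannot lower the cost of tangents and adjoints below that of the best bracketing, whatever the individual costs are. Any improvement on the recurrence of [11] is therefore due to the cost of explicit arithmetic. Such an improvement is at most a factor $1+\sqrt{2n}$, and the exponent $1/2$ is attained.

**Approximate Jacobians.** Theorem 2.2 concerns exact results. We do not know whether bracketings remain optimal up to a constant factor when a fixed relative error is allowed.

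**Sparse factors.** The reduction in Lemma 4.3 changes coordinates at the interfaces, which destroys sparsity patterns. Lower bounds for chains with known patterns need a different argument.

**Hard limits on calls.** The first example of Section 2 shows that general algorithms can meet limits on the individual numbers of calls that no bracketing meets. Theorem 2.2 determines the convex hull of the feasible call vectors. Which of its integer points are feasible remains open.
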